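# Tight Bounds on Universal Packet Orders for Off-line Energy-Efficient Downlink Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Once the order of $N$ packets with hard deadlines is fixed, the nonpreemptive downlink schedule of minimum energy can be computed efficiently, even if every packet has its own energy function. This paper determines how much is lost by fixing the order before the energy functions are known. We allow a list of $2^B$ orders to be prepared in advance, which amounts to giving the ordering stage $B$ bits of channel information. The rates are then optimized off-line, with full information and no power limit. We show that, in the worst case, $B=\Theta(N\log(1+\epsilon^{-2}))$ bits are necessary and sufficient to match the optimal energy for all energy functions when the bandwidth is expanded by a factor $1+\epsilon$. This holds for large $N$ and $1/N\le\epsilon\le\sqrt N/5$. For power-law energy functions with exponent $\alpha$ and no expansion, the best worst-case energy ratio is $\Theta((N/(B+1))^{(\alpha-1)/2})$ for $0\le B\le N$. This lower bound needs only equal packet sizes, two delay bounds and two channel gains. We also give tight bounds for a single order in terms of the spread of the delay bounds and, for power laws, the number of receivers.

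**Index Terms**—energy-efficiency, wireless networks, real-time systems, nonpreemptive scheduling, lower bounds.

## I. Introduction

A wireless transmitter saves energy by sending a packet slowly, and deadlines limit how slowly it may send. On a downlink, packets travel over different channels, so the value of extra transmission time varies from packet to packet. A scheduler must therefore choose both the order of the packets and their rates.

The choice of rates is well understood. It was studied by Uysal-Biyikoglu, Prabhakar and El Gamal [2], and for packet-dependent energy functions by El Gamal et al. [3]. Miao, Mao and Cassandras [1] allowed arbitrary arrival times, deadlines and sizes. Their Generalized Critical Task Decomposition Algorithm (GCTDA) finds the optimal rates under First-Come-First-Served (FCFS) service. Efficient algorithms for the underlying resource allocation problem are also given in [4]. The authors of [1] treat the order as a separate problem, and point out that GCTDA can be run on the order produced by any scheduling policy. This suggests a two-stage design, in which one layer orders the packets from their timing data and the physical layer adapts the rates to the channels. We ask how far the results of [1] can be improved within this design.

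The joint choice of order and rates has been studied as nonpreemptive speed scaling, a variant of the model of Yao, Demers and Shenker [5]. For power-law energy functions, Antoniadis and Huang [6] proved NP-hardness and gave a constant-factor approximation. Cohen-Addad, Li, Mathieu and Milis [7] obtained the ratio $(12(1+\epsilon))^{\alpha-1}$. These algorithms use the cost of every job when they choose the order.

Solutions fixed before part of the input is known have been studied elsewhere. Epstein et al. [8] construct universal job sequences for weighted completion time on a machine of unknown speed. Square-root losses are known for universal set cover [9] and for oblivious routing in directed networks [10]. Gupta, Moondra and Singh [11] study portfolios, which are short lists of solutions that serve a whole class of symmetric norms. Boyar et al. [12] study on-line scheduling with few bits of advice.

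The closest works to ours are [1], [7] and [11]. We are not aware of earlier bounds for the question studied here, even for a single order. Our contributions are worst-case bounds for the off-line problem with unrestricted channel gains and no power limit.

1. To match the optimal energy for all energy functions with bandwidth expansion $1+\epsilon$, the ordering stage needs $\Theta(N\log(1+\epsilon^{-2}))$ bits, for $N\ge1600$ and $1/N\le\epsilon\le\sqrt N/5$ (Theorem III.1).
2. For power laws and $0\le B\le N$, the best energy ratio with $B$ bits is $\Theta((N/(B+1))^{(\alpha-1)/2})$ (Theorem III.2). Hence running GCTDA on polynomially many orders, chosen without channel information, can lose a factor $\Omega((N/\log N)^{(\alpha-1)/2})$.
3. The best single order needs an expansion between $\lfloor\sqrt N\rfloor$ and $8(\sqrt N+1)$, and an order meeting the upper bound can be found in polynomial time (Theorem IV.1). If the delay bounds differ by a factor of at most $\Delta$ and $N$ is unrestricted, the answer is exactly $\Delta$, and FCFS attains it (Theorem IV.2).
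4. For power laws and $K$ receivers with fixed gains, the best single order has energy ratio $\Theta(K^{(\alpha-1)/2})$, however many packets there are (Theorem IV.3).

Section II formulates the problem, Section III treats lists of orders, Section IV treats single orders, and Section V concludes. The proofs are in the Appendix. We write $\log$ for the logarithm to base two.

## II. The Packet Ordering Problem

Packet $i\in\{1,\dots,N\}$ has $v_i$ bits, an arrival time $a_i$ and a deadline $d_i>a_i$. We call $W_i=[a_i,d_i]$ its *window*. As in [1], the packet is sent without preemption at a constant time per bit $\tau_i$. This takes the service time $s_i=v_i\tau_i$ and the energy $v_i\omega_i(\tau_i)$, where $\omega_i$ is nonnegative and decreasing. A *schedule* consists of closed service intervals $I_i\subseteq W_i$ of positive length with disjoint interiors.

For an order $\pi$, let $F_\pi$ be the set of vectors $s=(s_1,\dots,s_N)$ realized by schedules in that order, and let $F=\bigcup_\pi F_\pi$. The earliest departure times satisfy $x_m=\max(x_{m-1},a_{\pi(m)})+s_{\pi(m)}$, with $x_0=-\infty$. Unrolling this recursion shows that a positive vector $s$ lies in $F_\pi$ if and only if

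$$\sum_{m=j}^{k}s_{\pi(m)}\le d_{\pi(k)}-a_{\pi(j)}\qquad\text{for all }j\le k. \tag{1}$$

Our lower bounds use two families of energy functions, both of which satisfy Assumption 1 of [1]. For a channel gain $g_i>0$, the Additive White Gaussian Noise (AWGN) function and the power law with exponent $\alpha>1$ are, respectively,

$$\omega_i(\tau)=\frac{\tau(2^{1/\tau}-1)}{g_i}\qquad\text{and}\qquad\omega_i(\tau)=\frac{\tau^{1-\alpha}}{g_i}.$$

Multiplying the bandwidth of an AWGN channel by $\beta$ replaces $\omega_i(\tau)$ by $\omega_i(\beta\tau)$. We take this as the meaning of *bandwidth expansion* $\beta\ge1$ for every energy function, and define

$$E_\pi^\beta=\inf_{s\in F_\pi}\ \sum_{i=1}^N v_i\,\omega_i(\beta s_i/v_i),$$

with $E_\pi^\beta=\infty$ if $F_\pi$ is empty. The superscript is dropped when $\beta=1$. Thus $E_\pi$ is the value of the problem solved in [1], and $E^*=\min_\pi E_\pi$ is the optimum over all orders.

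For a list $\Pi$ of orders, let $E^\beta_\Pi=\min_{\pi\in\Pi}E^\beta_\pi$. A policy that sees the windows, the sizes and a $B$-bit message about the channels can output at most $2^B$ orders. Conversely, $B$ bits can name the best member of a list of $2^B$ orders.

**Definition 1.** A list $\Pi$ is **$\beta$-universal** if for every $s\in F$ there is $\pi\in\Pi$ with $s/\beta\in F_\pi$. An order is $\beta$-universal if it forms such a list by itself. We let $B^*(N,\epsilon)$ be the least real $B$ such that every set of at most $N$ windows has a $(1+\epsilon)$-universal list of at most $2^B$ orders.

This definition involves only the windows. The following lemma shows that it captures the energy question exactly.

**Lemma II.1.** *Fix the windows and $\beta\ge1$.*

*(i) If $\Pi$ is $\beta$-universal, then $E_\Pi^\beta\le E^*$ for all sizes and energy functions. For power laws, $E_\Pi\le\beta^{\alpha-1}E^*$.*

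*(ii) Let all packets have the same, sufficiently large size. If $\Pi$ is not $\beta$-universal, then $E_\Pi^\beta>E^*$ for some AWGN gains.*

*(iii) If an order $\pi$ is not $\beta$-universal, then for any sizes and any $\alpha>1$ there are power-law gains with $E_\pi>\beta^{\alpha-1}E^*$.*

Part (ii) uses a very wide range of gains. Our main power-law example needs only a range polynomial in $N$.

If the deadlines are ordered like the arrivals, (1) shows that FCFS is $1$-universal. All of our examples therefore place the short windows of *urgent* packets inside the long windows of *tolerant* packets.

## III. Main Results

### A. Two Families of Hard Instances

Each example consists of $G$ copies of a block, placed in disjoint periods of time.

**Example 1.** Let $r\ge1$ be an integer and $M=2r(r+1)$. A block has $M$ urgent packets with windows $[0,1],\dots,[M-1,M]$, and $M$ tolerant packets with window $[0,M+r]$.

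A tolerant packet with a poor channel needs the long gap at the end of the block. An order that does not know which packet this is must either overfill the gap or risk leaving that packet out. Unit windows inside a long window are used in [7, Lemma 4.4] for an integrality gap. A similar conflict between one fast machine and many slow ones appears in [11].

**Lemma III.1.** *Example 1 has $4r(r+1)G$ packets and the following properties.*

*(i) If $\beta<r/2$, every $\beta$-universal list has at least $2^G$ orders.*

*(ii) Let $\alpha>1$, $v_i=1$ and $G=6(B+1)$, where $B\ge0$ is an integer. There is a distribution of power-law gains, taking two values with ratio $M(2r)^{\alpha-1}$, under which every list of at most $2^B$ orders satisfies*

$$E_\Pi\ge\tfrac1{24}(r/2)^{\alpha-1}E^*$$

*with probability greater than $1/2$.*

The distribution in (ii) does not depend on the list, so the bound also applies to randomized policies. The next example handles expansions close to one.

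**Example 2.** Let $q\ge2$ be an integer. A block consists of $q$ gaps of lengths $L_j=8q+4j$, $j=1,\dots,q$, separated by $q-1$ unit intervals. Each unit interval is the window of one urgent packet. There are $q$ tolerant packets whose window is the whole block.

**Lemma III.2.** *In Example 2, if $\beta\le1+1/(8q)$, every $\beta$-universal list has at least $(q!)^G$ orders.*

### B. Placements and Nominal Service Times

To match these examples, we need to combine partial schedules that were built separately.

**Definition 2.** A closed interval of positive length is **free** if no window lies in its interior. A **placement** $P$ of a set $T$ of packets assigns a free interval $P_i\subseteq W_i$ to each $i\in T$. These intervals may overlap. The **load** of $s$ on $P$ is

$$\lambda(P,s)=\sup_J\ \frac1{|J|}\sum_{i\in T:\,P_i\subseteq J}s_i,$$

where $J$ ranges over intervals of positive length $|J|$.

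When placements of disjoint sets of packets are combined, the resulting load is at most the sum of their loads.

**Lemma III.3.** *(i) The service intervals of a schedule form a placement on which its service times have load at most $1$.*

*(ii) For every placement $P$ of all packets there is an order $\pi$ such that, for all positive $s$, $\lambda(P,s)\le\beta$ implies $s/\beta\in F_\pi$.*

It therefore suffices to construct short lists of placements. We next cut time into cells, adapting the zones and subzones of [6], [7].

**Lemma III.4.** *From the windows one can compute, in polynomial time, a finite family of free intervals with disjoint interiors, called cells, with the following property. For every $s\in F$, each packet $i$ can be assigned a cell $\phi(i)\subseteq W_i$ so that $\sum_{i:\phi(i)=C}s_i\le8|C|$ for every cell $C$.*

A placement $\psi$ that uses only cells is a *cell placement*. Its load is $\max_C\sum_{i:\psi(i)=C}s_i/|C|$. Let $n_C$ be the number of packets that it puts in $C$. For a parameter $b\ge1$, define the *nominal service time* of packet $i$ by

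$$\ell_i=\frac{|C|}{n_C+b},\qquad C=\psi(i). \tag{2}$$

In effect, every cell is shared with $b$ fictitious packets. This steers the real packets toward long cells without allowing those cells to become overfull. The next lemma is the main tool of this section.

**Lemma III.5.** *For every set $T$ of $n$ packets and every $b\ge1$, there is a cell placement $\psi$ of $T$, depending only on the windows, $T$ and $b$, with the following property. For every $s\in F$ there are numbers $z_i\ge0$ such that*

$$s_i\le8(b+1+z_i)\,\ell_i\quad(i\in T),\qquad\sum_{i\in T}z_i\le n. \tag{3}$$

Thus any feasible vector is bounded by a multiple of the nominal times plus an excess of limited total. Channel information is needed only to locate that excess.

### C. Construction of Universal Lists

The first construction describes the service times precisely, in units proportional to $\ell_i$.

**Lemma III.6.** *For every set $T$ of $n$ packets and every integer $q\ge1$, there is a family of at most $(e(1+24q^2))^n$ placements of $T$ such that every $s\in F$ has load at most $1+2/q$ on one of them.*

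The second construction spends one bit on each group of $b^2$ packets. The bit says whether the group carries a large excess. Such groups contain at most one eighth of the packets, and they are placed again with parameter $b/2$.

**Lemma III.7.** *For every set $T$ of $n$ packets and every $b\in\{1,2,4,\dots\}$, there is a family of at most $2^{7n/b^2}$ placements of $T$ such that every $s\in F$ has load at most $256b$ on one of them.*

Lemmas III.2 and III.6 govern small expansions, and Lemmas III.1 and III.7 govern large ones. Together they give a single formula.

**Theorem III.1.** *There are absolute constants $c_1,c_2>0$ such that, for $N\ge1600$ and $1/N\le\epsilon\le\sqrt N/5$,*

$$c_1N\log(1+\epsilon^{-2})\ \le\ B^*(N,\epsilon)\ \le\ c_2N\log(1+\epsilon^{-2}).$$

In particular, any fixed expansion requires $\Theta(N)$ bits, and an expansion of $1+1/N$ requires $\Theta(N\log N)$ bits.

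We now compare energies at equal bandwidth. For power laws, let

$$R_\alpha(N,B)=\sup_{\text{windows, sizes}}\ \ \min_{|\Pi|\le2^B}\ \ \sup_{\text{gains}}\ \frac{E_\Pi}{E^*},$$

where the first supremum is over instances with at most $N$ packets.

**Theorem III.2.** *For $\alpha>1$ and integers $N\ge1$ and $0\le B\le N$,*

$$R_\alpha(N,B)=\Theta\!\left(\Big(\frac{N}{B+1}\Big)^{(\alpha-1)/2}\right),$$

*with constants depending only on $\alpha$. The lower bound holds with equal sizes, two window lengths and two gain values.*

The lower bounds are unconditional. The upper bounds in these two theorems concern the length of the list, and we make no claim about the time needed to build it or to select from it.

## IV. Scheduling with a Single Order

### A. Arbitrary Energy Functions

When $B=0$, Lemma III.5 yields the following algorithm.

- **Step 1.** Construct the cells of Lemma III.4, and put each packet in any cell inside its window.
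- **Step 2.** Set $b=\sqrt N$. While some packet can increase its nominal time (2) by moving to another cell inside its window, move it.
- **Step 3.** Serve the cells from left to right, in any order within each cell.

GCTDA can then be applied to this order.

**Theorem IV.1.** *This algorithm runs in polynomial time and returns an $8(\sqrt N+1)$-universal order. For every $\beta$ with $1\le\beta<\lfloor\sqrt N\rfloor$, some set of at most $N$ windows has no $\beta$-universal order.*

FCFS has no guarantee in terms of $N$, as the two windows $[0,\Delta]$ and $[1,2]$ show when $\Delta$ is large. In terms of the spread of the delay bounds, however, it cannot be improved.

**Theorem IV.2.** *Let $\Delta>1$. If all window lengths lie in $[D,\Delta D]$, then FCFS is $\Delta$-universal. For every $\beta$ with $1\le\beta<\Delta$, some set of windows of lengths $D$ and $\Delta D$ has no $\beta$-universal order.*

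By Lemma II.1, the best power-law energy ratio that a single order can guarantee over this class is exactly $\Delta^{\alpha-1}$.

### B. A Limited Number of Receivers

So far each packet could have its own gain. Suppose now that there are at most $K$ receivers, and that all packets for one receiver share a gain. The ordering stage knows the windows, sizes and destinations, but not the gains.

**Theorem IV.3.** *For each $\alpha>1$ there is a constant $C_\alpha$ such that every such instance has an order $\pi$ with $E_\pi\le C_\alpha K^{(\alpha-1)/2}E^*$ for all power-law gains. Up to a factor depending only on $\alpha$, this is best possible.*

The proof selects an order by minimizing the energy for suitably chosen nominal gains, with a penalty that plays the role of the fictitious packets. It is an existence proof.

## V. Conclusions

Packet ordering and rate control separate without loss when deadlines follow arrivals, but not in general. We have determined, up to constant factors, the worst-case trade-off between the channel information given to the ordering stage and the resulting loss. The loss is measured in bandwidth for arbitrary energy functions and in energy for power laws. For fixed $\alpha$, a constant energy ratio requires a number of bits linear in the number of packets. The exact constant in Theorem IV.1 remains open, as does the trade-off for lists when there are far fewer receivers than packets.

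## Appendix

We use Hölder's inequality in the following form. For positive $y_i$ and $s_i$,

$$\sum_i y_i^\alpha s_i^{1-\alpha}\ge\Big(\sum_i y_i\Big)^\alpha\Big(\sum_i s_i\Big)^{1-\alpha}, \tag{4}$$

with equality when $s$ is proportional to $y$.

**Proof of Lemma II.1:** *(i)* For $s\in F$, choose $\pi\in\Pi$ with $s/\beta\in F_\pi$. Then $E^\beta_\pi\le\sum_iv_i\omega_i(s_i/v_i)$. Take the infimum over $s$. For power laws, $E_\Pi^\beta=\beta^{1-\alpha}E_\Pi$.

*(ii)* Choose $s\in F$ such that $s/\beta$ violates (1) for every $\pi\in\Pi$. The violations are strict, so the same holds for $s/(\beta\eta)$ with some $\eta>1$. Each $F_\pi$ is closed under decreasing positive coordinates. Hence every $t\in F_\pi$ with $\pi\in\Pi$ has a coordinate satisfying $\beta t_i<s_i/\eta$.

Let $v$ be the common size, let $f(x)=x(2^{v/x}-1)$, and set $g_i=f(s_i)$. The vector $s$ shows that $E^*\le N$. Since $f$ is decreasing,

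$$E^\beta_\Pi\ge\min_i\frac{f(s_i/\eta)}{f(s_i)}\ge\min_i\frac{2^{(\eta-1)v/s_i}}{\eta}.$$

This exceeds $N$ for large $v$. There are finitely many lists, so one threshold on $v$ serves them all.

*(iii)* Choose $s\in F$ and $j\le k$ such that $\sigma=\sum_{m=j}^ks_{\pi(m)}$ exceeds $\beta L$, where $L=d_{\pi(k)}-a_{\pi(j)}$. If $L\le0$, then $E_\pi=\infty$. Otherwise choose the gains so that, at service time $s_i$, packet $i$ uses energy $s_i$ if it is one of $\pi(j),\dots,\pi(k)$, and energy $\eta>0$ if it is not. Then $E^*\le\sigma+N\eta$. By (1) and (4), $E_\pi\ge\sigma^\alpha L^{1-\alpha}>\beta^{\alpha-1}\sigma$. Take $\eta$ small. ∎

**Proof of Lemma III.1:** In each block, independently, choose one tolerant packet uniformly at random and call it *special*. Let $s_i=r$ for special packets and $s_i=1/2$ for all others. Then $s\in F$: each unit window carries its urgent packet and at most one tolerant packet, and the special packet uses $[M,M+r]$.

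Fix an order $\pi$. Call a tolerant packet *late* if it follows the urgent packet with window $[M-1,M]$ in its block, and *early* otherwise. Two facts hold in every schedule with order $\pi$.

- The late packets of a block lie in $[M-1,M+r]$, so their total service time is at most $r+1$.
- An early packet lies in $[0,M]$. Its service time is at most $2$, since a longer interval would contain an urgent window.

Call a block *bad* for $\pi$ if its special packet is early, or if at least $M/2$ of its tolerant packets are late. Each block is bad with probability at least $1/2$, independently of the others.

*(i)* Suppose that $s/\beta\in F_\pi$ and some block is bad. Then either $r/\beta\le2$ or $M/(4\beta)\le r+1$. Both inequalities say that $\beta\ge r/2$. So for $\beta<r/2$, a fixed order satisfies $s/\beta\in F_\pi$ with probability at most $2^{-G}$. A universal list must serve every outcome, and therefore has at least $2^G$ orders.

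*(ii)* Let $1/g_i=r^{\alpha-1}$ for special packets and $1/g_i=2^{1-\alpha}/M$ for all others. Under $s$, a special packet uses energy $1$ and every other packet uses $1/M$. Hence $E^*\le3G$.

An early special packet uses energy at least $(r/2)^{\alpha-1}$. If $M/2$ tolerant packets are late, each has $1/g_i\ge2^{1-\alpha}/M$, and by (4) they use at least

$$\frac{2^{1-\alpha}}M\Big(\frac M2\Big)^{\alpha}(r+1)^{1-\alpha}=\frac12\Big(\frac r2\Big)^{\alpha-1}.$$

Every bad block therefore costs at least this amount.

By Hoeffding's inequality, a fixed order has fewer than $G/4$ bad blocks with probability at most $e^{-G/8}$. The probability that this happens for some order in $\Pi$ is at most $2^Be^{-3(B+1)/4}<1/2$. Outside this event,

$$E_\Pi\ge\frac G8\Big(\frac r2\Big)^{\alpha-1}\ge\frac1{24}\Big(\frac r2\Big)^{\alpha-1}E^*.\qquad∎$$

**Proof of Lemma III.2:** In each block choose a permutation $\sigma$ of $\{1,\dots,q\}$. Give the $i$-th tolerant packet the time $L_{\sigma(i)}$, and give each urgent packet the time $1$. This defines $(q!)^G$ vectors in $F$.

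Let $s$ be one of them, and suppose that $s/\beta\in F_\pi$. In a given block, let $\gamma(i)-1$ be the number of that block's urgent packets that precede tolerant packet $i$ in $\pi$. The packets with $\gamma(i)=j$ are confined to gap $j$ and its adjoining unit intervals. Since $L_j\le12q$, their values $s_i$ sum to at most

$$\beta(L_j+2)\le L_j+2+\frac{12q+2}{8q}<L_j+4.$$

Any two tolerant packets have total greater than $16q\ge L_j+4$. Thus $\gamma$ is a permutation. The same bound gives $\sigma(i)\le\gamma(i)$ for all $i$, so $\sigma=\gamma$. Each order therefore serves at most one of the $(q!)^G$ vectors. ∎

**Proof of Lemma III.3:** *(i)* If a window lay in the interior of $I_i$, its packet could not be served. So each $I_i$ is free. The load is at most $1$ because the service intervals have disjoint interiors.

*(ii)* Let $J_i=[x_i,y_i]$ be a longest free interval with $P_i\subseteq J_i\subseteq W_i$. It exists because freeness is a closed condition on the endpoints.

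We claim that $x_i<x_j$ and $y_j<y_i$ cannot both hold. Suppose that they do. Since $J_i$ is free, either $a_j\le x_i$ or $d_j\ge y_i$. In the first case, $[x_i,y_j]$ is free, lies in $W_j$ and strictly contains $J_j$, which is a contradiction. The second case is symmetric.

Let $\pi$ sort the packets by $x_i+y_i$. By the claim, both $x_i$ and $y_i$ are nondecreasing along $\pi$. For $j\le k$, the intervals $P_{\pi(j)},\dots,P_{\pi(k)}$ therefore lie in $[x_{\pi(j)},y_{\pi(k)}]$. If $\lambda(P,s)\le\beta$, then

$$\sum_{m=j}^ks_{\pi(m)}\le\beta\,(y_{\pi(k)}-x_{\pi(j)})\le\beta\,(d_{\pi(k)}-a_{\pi(j)}).$$

Now apply (1). ∎

**Proof of Lemma III.4:** Mark the earliest deadline, discard all windows containing the marked point, and repeat. Every window then contains a mark. For consecutive marks $t<t'$, some window lies in $(t,t']$, so a service interval has at most one mark in its interior. The marks cut $[\min_ia_i,\max_id_i]$ into closed *zones*. Every zone is free, since its interior contains no mark.

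For a zone $Z=[t,t+w]$, consider the intervals

$$[t+2^{-j-1}w,\ t+2^{-j}w],\qquad j\ge1,$$

together with their mirror images in the right half of $Z$. They have disjoint interiors.

Suppose that $W_i\cap Z$ has positive length. Since $W_i$ contains a mark, it contains an endpoint of $Z$. If it contains $t$, write $W_i\cap Z=[t,y]$. Let $C(i,Z)$ be the displayed interval for the least $j\ge1$ with $t+2^{-j}w\le y$. Then

$$C(i,Z)\subseteq W_i\cap Z\subseteq[t,\ t+4|C(i,Z)|]. \tag{5}$$

If $W_i$ does not contain $t$, use the mirror construction. The cells are the intervals $C(i,Z)$. There are at most $N(N+1)$ of them, and every window contains one.

Given a schedule for $s$, each packet $i$ has a zone $Z_i$ with $|I_i\cap Z_i|\ge s_i/2$. Set $\phi(i)=C(i,Z_i)$. For a fixed cell $C$, the pieces $I_i\cap Z_i$ with $\phi(i)=C$ have disjoint interiors. By (5) or its mirror image, they lie in one interval of length $4|C|$. Hence $\sum_{i:\phi(i)=C}s_i\le8|C|$. ∎

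**Proof of Lemma III.5:** We use Rosenthal's potential argument [13]. Suppose that a packet increases its nominal time by moving to another cell inside its window. The product

$$\prod_C\prod_{k=1}^{n_C}\frac{|C|}{k+b}$$

is then multiplied by the ratio of the new nominal time to the old one, so it increases. Hence some cell placement $\psi$ of $T$ admits no such move. For this placement,

$$\ell_i\ge\frac{|C|}{n_C+1+b}\qquad\text{for all }i\in T\text{ and all cells }C\subseteq W_i.$$

Given $s\in F$, take $\phi$ from Lemma III.4. Set $t_i=s_i/(8|\phi(i)|)\le1$ and $z_i=t_i\,n_{\phi(i)}$, where the counts $n_C$ still refer to $\psi$. Then

$$\frac{s_i}{\ell_i}\le8t_i\,(n_{\phi(i)}+1+b)\le8(z_i+1+b),$$

and

$$\sum_{i\in T}z_i=\sum_Cn_C\sum_{i\in T:\,\phi(i)=C}t_i\le\sum_Cn_C=n.\qquad∎$$

**Proof of Lemma III.6:** We may assume $n\ge1$. Apply Lemma III.5 with $b=1$. Then $\lambda(\psi,\ell)\le1$, and every $s\in F$ satisfies $\sum_{i\in T}s_i/\ell_i\le24n$.

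Define the *signature* of $s$ by $m_i=\lfloor q^2s_i/\ell_i\rfloor$ for $i\in T$. Its entries are nonnegative integers with sum at most $24q^2n$. The number of signatures is therefore at most

$$\binom{(1+24q^2)n}{n}\le\big(e(1+24q^2)\big)^n.$$

For each signature that occurs, fix one vector $\bar s\in F$ having it and one schedule for $\bar s$. Place packet $i$ in $\psi(i)$ if $m_i<q$, and in its service interval in that schedule otherwise.

Let $s$ have this signature, so that $s_i<(m_i+1)\ell_i/q^2$. If $m_i<q$, then $s_i\le\ell_i/q$. If $m_i\ge q$, then

$$s_i\le(1+1/q)\,m_i\ell_i/q^2\le(1+1/q)\,\bar s_i.$$

By Lemma III.3(i), the two parts of the placement have loads at most $1/q$ and $1+1/q$. ∎

**Proof of Lemma III.7:** We use induction on $b$. For $b=1$, apply Lemma III.6 with $q=1$ and note that $25e<2^7$.

Let $b\ge2$, and take $\psi$ from Lemma III.5. By (2) and (3), any set $S$ of packets placed in a cell $C$ satisfies

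$$\frac1{|C|}\sum_{i\in S}s_i\le8\,\frac{(b+1)n_C+\sum_{i\in S}z_i}{n_C+b}. \tag{6}$$

If $n\le b^2$, this is at most $8\max(b+1,n/b)\le16b$, and $\psi$ alone suffices.

Suppose that $n>b^2$. List the packets of $T$ cell by cell, and cut the list into consecutive groups of $b^2$ packets, the last possibly smaller. There are at most $2n/b^2$ groups.

For every union $T'$ of groups with $|T'|\le n/8$, take the family given by induction for $T'$ and $b/2$. Extend each of its members to $T$ by using $\psi$ on $T\setminus T'$. The total number of placements is at most

$$2^{2n/b^2}\cdot2^{7(n/8)/(b/2)^2}\le2^{7n/b^2}.$$

Given $s\in F$, call a group *heavy* if its numbers $z_i$ sum to more than $8b^2$. By (3), there are at most $n/(8b^2)$ heavy groups. Their union $T'$ thus has at most $n/8$ packets. By induction, one of the placements of $T'$ has load at most $128b$.

The packets of a cell $C$ are consecutive in the list, so they meet at most $n_C/b^2+2$ groups. Those outside $T'$ therefore have $\sum z_i\le8n_C+16b^2$. By (6), the load of $\psi$ on $T\setminus T'$ is at most

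$$\max_C\ 8\,\frac{(b+9)n_C+16b^2}{n_C+b}\le8\max(b+9,\,16b)=128b.$$

The combined load is at most $256b$. ∎

**Proof of Theorem III.1:** For the upper bound, take $T$ to be the set of all packets, and turn placements into orders by Lemma III.3(ii).

If $\epsilon\le256$, Lemma III.6 with $q=\lceil2/\epsilon\rceil$ gives $B^*\le N\log(e(1+24q^2))$. On this range of $\epsilon$, the bound is $O(N\log(1+\epsilon^{-2}))$.

If $\epsilon>256$, use Lemma III.7 with the largest power of two $b\le\epsilon/256$. This gives $B^*\le7\cdot512^2N\epsilon^{-2}$, and $\epsilon^{-2}\le\log(1+\epsilon^{-2})$.

For the lower bound, first let $1/N\le\epsilon\le1/16$. Use Example 2 with $q=\lfloor1/(8\epsilon)\rfloor\ge2$ and $G=\lfloor N/(2q)\rfloor\ge N/(4q)$. Since $q!\ge q^{q/2}$, Lemma III.2 gives $B^*\ge(N/8)\log q$. Also $q^5\ge16q\ge1/\epsilon$, and $\log(1+\epsilon^{-2})\le3\log(1/\epsilon)$. The claim follows.

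Now let $1/16<\epsilon\le\sqrt N/5$. Use Example 1 with $r=\lfloor2(1+\epsilon)\rfloor+1$, so that $1+\epsilon<r/2$. Because $N\ge1600$,

$$4r(r+1)\le16(\epsilon+2)^2\le N.$$

Lemma III.1(i) with $G=\lfloor N/(4r(r+1))\rfloor$ gives $B^*\ge N/(32(\epsilon+2)^2)$. Finally, $\epsilon+2\le33\epsilon$ and $\log(1+\epsilon^{-2})\le2\epsilon^{-2}$. ∎

**Proof of Theorem III.2:** Let $b$ be the least power of two with $b^2\ge14N/(B+1)$. Lemmas III.7 and III.3(ii) give a $256b$-universal list of at most $2^{(B+1)/2}$ orders. For $B\ge1$ this is at most $2^B$. For $B=0$ it is less than $2$, so the list has one order. Since $b=O(\sqrt{N/(B+1)})$, Lemma II.1(i) gives the upper bound.

If $N<48(B+1)$, the lower bound follows from $R_\alpha\ge1$. Otherwise apply Lemma III.1(ii) with $r=\lfloor\sqrt{N/(48(B+1))}\rfloor$. That instance has $24r(r+1)(B+1)\le N$ packets. ∎

**Proof of Theorem IV.1:** Step 2 ends at a placement of the kind used in the proof of Lemma III.5, with $n=N$ and $b=\sqrt N$. By (6), every $s\in F$ has load at most $8\max(b+1,N/b)=8(\sqrt N+1)$. After division by this factor, the packets of each cell fit inside it, so the order of Step 3 is feasible.

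To bound the number of moves, we use the rank argument of [14]. Rank the distinct values $|C|/(k+b)$, $1\le k\le N$, in increasing order. Sum the ranks over all cells $C$ and all $k\le n_C$. Each move increases this integer, which never exceeds $N^3(N+1)$.

For the lower bound, let $k=\lfloor\sqrt N\rfloor\ge2$. Take $k$ unit gaps separated by $k-1$ urgent windows of length $\eta$. Add $k(k-1)+1$ tolerant packets whose window is the whole span. There are $k^2$ packets in total.

In any order, the urgent packets cut the tolerant packets into $k$ runs, so some run has at least $k$ packets. Every schedule in that order confines this run to an interval of length at most $1+2\eta$. Yet some $s\in F$ gives one unit of time to each of $k$ packets of the run: use one gap for each, and serve all other packets inside the urgent windows. Universality thus requires $\beta\ge k/(1+2\eta)$. Take $\eta$ small. ∎

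**Proof of Theorem IV.2:** Scale time so that $D=1$, and number the packets in FCFS order. The windows of packets $j,\dots,k$ lie in $[a_j,a_k+\Delta]$. For $s\in F$, it follows that

$$\sum_{m=j}^ks_m\le a_k-a_j+\Delta\le\Delta(a_k-a_j+1)\le\Delta(d_k-a_j).$$

By (1), FCFS is $\Delta$-universal.

For the lower bound, fix $\eta\in(0,1)$. Take $m$ urgent windows of length $1$ whose left endpoints run from $0$ to $\Delta-1$ in steps of at most $\eta$. Let $k=\lceil2\Delta\rceil$, and add $(m+1)k$ tolerant packets with window $[0,\Delta]$.

Every order contains $k$ consecutive tolerant packets. In any schedule with that order, they span an interval containing no urgent window. This interval has length at most $1+\eta$.

Now cut $[0,\Delta]$ into $k$ equal slots. Each has length at most $1/2$, so every window contains a whole slot. Give each of the $k$ packets the fraction $1-\eta$ of one slot, and serve all other packets in the remainders. The resulting vector in $F$ gives those $k$ packets a total of $(1-\eta)\Delta$. Universality thus requires $\beta\ge(1-\eta)\Delta/(1+\eta)$. Take $\eta$ small. ∎

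**Proof of Theorem IV.3:** The lower bound is Theorem III.2 with $B=0$, $N=K$ and one receiver for each packet.

For the upper bound, assume that every receiver has a packet. If receiver $k$ has gain $g_k$, put $u_k=g_k^{-1/\alpha}$. A packet $i$ for that receiver then uses energy $(u_kv_i)^\alpha s_i^{1-\alpha}$.

A cell placement $\psi$ of the packets of receiver $k$ defines a *profile*, namely the function of time

$$A_k=\sum_iv_i\,\frac{\mathbf 1_{\psi(i)}}{|\psi(i)|}.$$

Each receiver has finitely many profiles. Write $\|\cdot\|$ for the $L^\alpha$ norm, and let $\langle f,g\rangle=\int fg$.

Choosing one profile for each receiver defines an order $\pi$, cell by cell, which does not depend on the gains. Sharing each cell in proportion to the numbers $u_kv_i$ gives

$$E_\pi\le\Big\|\sum_ku_kA_k\Big\|^\alpha. \tag{7}$$

Conversely, by Lemma III.4 and (4), for any gains there are profiles $A_k^*$ such that $L^*=\sum_ku_kA_k^*$ satisfies

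$$\|L^*\|^\alpha\le8^{\alpha-1}E^*. \tag{8}$$

Let $\theta=K^{(\alpha-1)/2}$. Choose profiles $A_k$ and numbers $h_k>0$ that minimize

$$\Phi=\|L\|^\alpha+\theta\sum_k\|h_kA_k\|^\alpha-\alpha\sum_k\ln h_k,\qquad L=\sum_kh_kA_k.$$

The logarithmic term is borrowed from the Eisenberg–Gale program [15]. A minimum exists because $\Phi\to\infty$ when any $h_k$ tends to $0$ or $\infty$. The choice does not involve the gains.

Differentiating with respect to $h_k$ gives $h_k\langle A_k,L^{\alpha-1}\rangle+\theta\|h_kA_k\|^\alpha=1$. Consequently,

$$h_k\langle A_k,L^{\alpha-1}\rangle\le1,\qquad\|h_kA_k\|\le\theta^{-1/\alpha},\qquad\|L\|^\alpha\le K, \tag{9}$$

where the third inequality is the sum of the first over $k$.

Now fix the gains. Replacing $(A_k,h_k)$ by $(A_k^*,eh_k)$ cannot decrease $\Phi$. With $D_k=eh_kA_k^*$, this implies

$$\alpha\le\|L+D_k\|^\alpha-\|L\|^\alpha+\theta\|D_k\|^\alpha.$$

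For $x,y\ge0$ we have $(x+y)^\alpha-x^\alpha\le\alpha2^{\alpha-1}(yx^{\alpha-1}+y^\alpha)$. Since $\theta\ge1$, it follows that

$$1\le(2e)^\alpha\big(h_k\langle A_k^*,L^{\alpha-1}\rangle+\theta\|h_kA_k^*\|^\alpha\big).$$

Put $c=2(2e)^\alpha$ and $x_k=u_k/h_k$. Let $S$ be the set of receivers with $c\,\theta\|h_kA_k^*\|^\alpha\ge1$. Every receiver outside $S$ satisfies $c\,h_k\langle A_k^*,L^{\alpha-1}\rangle\ge1$.

For the receivers in $S$, Jensen's inequality gives, at every time,

$$\Big(\sum_{k\in S}x_kh_kA_k\Big)^\alpha\le L^{\alpha-1}\sum_{k\in S}x_k^\alpha h_kA_k.$$

Integrating and using (9), we obtain

$$\Big\|\sum_{k\in S}u_kA_k\Big\|^\alpha\le\sum_{k\in S}x_k^\alpha\le c\,\theta\sum_{k\in S}\|u_kA_k^*\|^\alpha\le c\,\theta\|L^*\|^\alpha.$$

For the other receivers, the triangle inequality, (9) and Hölder's inequality give

$$\Big\|\sum_{k\notin S}u_kA_k\Big\|\le\theta^{-1/\alpha}\sum_{k\notin S}x_k\le c\,\theta^{-1/\alpha}\langle L^*,L^{\alpha-1}\rangle\le c\,\theta^{-1/\alpha}K^{(\alpha-1)/\alpha}\|L^*\|.$$

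Since $K^{\alpha-1}=\theta^2$, the last expression equals $c\,\theta^{1/\alpha}\|L^*\|$. Adding the two norm bounds yields $\|\sum_ku_kA_k\|\le2c\,\theta^{1/\alpha}\|L^*\|$. By (7) and (8),

$$E_\pi\le(2c)^\alpha\,8^{\alpha-1}K^{(\alpha-1)/2}E^*.\qquad∎$$
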